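# Energy-Certified Cooperative Adaptive Control for Cloud-Based Teams of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that carry copies of one unknown load can identify it together by averaging their estimates. Averaging, however, can raise a working robot's tracking cost and the team's learning time in proportion to the team size $n$. This paper gives a cooperative law with neither defect. Each robot attaches one scalar to its estimate, the energy its controller has dissipated. These scalars reveal which mixture of estimates is best for the true, unknown load. We treat fully actuated arms with known unloaded dynamics and a common adaptation gain. Given a common initial estimate and no disturbances, no robot's Lyapunov function ever increases and all tracking errors vanish, whatever the delays, losses and topology. If information crosses the team in bounded time and the tasks are collectively rich, convergence is exponential, at a rate that depends on that time and on the richness but not on $n$. If message age is also bounded, the error bound under bounded disturbances is likewise independent of $n$. On such networks, for periodic regressors and a small gain, a filtered-torque version comes within a factor $2+\varepsilon$ of the best worst-case accuracy of any centralized estimator, without knowing the noise level. Centralized least squares can miss this accuracy by a factor of order $\sqrt n$.

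## I. Introduction

Cloud robotics promises that what one robot learns, all robots learn [1]. For this promise to hold, listening to the cloud should not weaken a robot's own guarantees. A large team should not drown out its few informative members. Both properties should survive a network that delays, drops and reorders messages.

Wensing and Slotine [2] made the question concrete. In their problem, several manipulators run the adaptive controller of [3] on a common load and pull their estimates toward one another. The estimates converge under *collective sufficient richness*, even if no single trajectory is rich. Their analysis covers bidirectional links with either switching or constant delays. They list two extensions among their future work: time-varying delays combined with switching, and physically consistent estimates.

There is also a more basic obstacle, which is averaging itself. Suppose that one robot works while $n-1$ are idle. In a linearized example, the averaging law of [2] multiplies the worker's integrated squared error by at least $n/2$. Any averaging scheme with preassigned weights and a bounded exchange rate needs time of order $n$ to spread what the worker learns. Under bounded noise, even least squares on all the data can lose a factor of order $\sqrt n$. Section VII proves these statements.

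This paper removes the obstacle. The Lyapunov function of an adaptive controller cannot be measured, but its *decrease* can. Robots that start from the same estimate and report their dissipated energy can therefore compare their estimates, and all mixtures of them, exactly. We build a law on this fact. It sends $p+1$ numbers for $p$ parameters, keeps estimates physically consistent, and needs no knowledge of the graph or the team size. Under the assumptions of Section II we prove the following.

1. **Sharing does no harm.** With a common initial estimate and no disturbances, every robot keeps its stand-alone Lyapunov and tracking bounds on every network (Theorem 1).
2. **Learning is not diluted.** If the network also has bounded latency, the worst robot's tracking cost, summed over time, has a bound independent of $n$ (Theorem 2). Under collective richness, convergence is exponential at a rate independent of $n$ (Theorem 3).
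3. **Accuracy is not diluted.** With richness, bounded latency and bounded message age, the asymptotic disturbance gain is independent of $n$, from any initialization (Theorem 4). For periodic regressors, a low-gain filtered-torque identifier is within $2+\varepsilon$ of optimal among all estimators (Theorems 5 and 6).

These results include both extensions mentioned above, for a new law rather than for the law of [2].

Consensus under cooperative excitation was also studied in [4], [5], and later for directed graphs [6] and for random graphs with delays [7]. Robust bounds for undirected switching graphs appear in [8], where the excitation level enters divided by $n$. Dai et al. [9] weight delayed Gaussian-process predictions by upper bounds on their errors. Distributed set-membership estimators [10] attain the classical factor 2 of interpolatory estimation [11], but they use known noise bounds and store feasible sets. We know of no earlier law with the guarantees listed above.

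Several ingredients are borrowed. Projection methods have long used computable progress to step toward an unknown solution [12], [13]. The closest instance is Rieger's acceleration of the Kaczmarz method [14], and [15] uses a related step in synchronous federated learning. Our merge has the algebraic form of optimal quadratic averaging [16]. The projection is that of dual averaging [17], in the spirit of natural adaptation [18]. Trajectory initialization and nonlinear damping come from [19]. The new elements are an exact certificate for a robot in closed loop, whose kinetic energy depends on the unknown load, and the network theory that follows from it.

Section II sets up the controller. Section III introduces the law and bounds the tracking errors. Sections IV and V treat parameter convergence without and with disturbances. Section VI treats optimal accuracy, and Section VII gives the comparison with averaging.

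## II. Preliminaries

### A. Direct Adaptive Control: Setup

Each of $n$ robots obeys
$$\mathbf H(q;a)\ddot q+\mathbf C(q,\dot q;a)\dot q+g(q;a)=\tau+d, \tag{1}$$
where $d$ is a disturbance and $q,\dot q$ are measured. We omit the robot index $i$ where possible. The arms may differ, but the only unknown is the common load vector $a\in\mathbb R^p$. The terms of (1) are affine in $a$, and $\mathbf C$ is formed from the Christoffel symbols, so that $\dot{\mathbf H}=\mathbf C+\mathbf C^T$. Each robot has its own desired trajectory $q_d$ and tracking error $x=(q-q_d,\dot q-\dot q_d)$.

Fix $h>0$. Each robot has *ticks* at the times $t_k=t_0+kh$, with its own phase $t_0\in[0,h)$. The interval between two ticks is an *episode*. We assume the following, with all bounds uniform over the team.

- **(A1)** A known compact convex set $\mathcal A$ of diameter $\Delta$ contains the ball of radius $r>0$ about $a$. For all $q$ and all $a'\in\mathcal A$, $\mathbf H(q;a')\succeq m_0\mathbf I$ with $m_0>0$.
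- **(A2)** The coefficients of $\mathbf H$ and $g$ are $C^2$ in $q$ and bounded together with their first two derivatives. The first three derivatives of $q_d$ and the initial errors $x(t_0)$ are bounded.
- **(A3)** $\frac1h\int_t^{t+h}|d|^2\le\delta^2$ for all $t$, where $\delta$ is at most a fixed constant.

For revolute arms, the conditions on $\mathbf H$ and $g$ hold when $\mathcal A$ is a compact convex set of physically consistent loads [20].

At each tick the robot replans from its current state. Let $\zeta$ be the cubic polynomial with $(\zeta,\dot\zeta)(t_k)=x(t_k)$ and $(\zeta,\dot\zeta)(t_k+h)=0$. During the episode, set
$$\tilde q=q-q_d-\zeta,\qquad s=\dot{\tilde q}+\boldsymbol\Lambda\tilde q,\qquad \dot q_r=\dot q_d+\dot\zeta-\boldsymbol\Lambda\tilde q .$$
Every episode then begins with $\tilde q=s=0$ and ends with $x=(\tilde q,\dot{\tilde q})$.

Let the regressor $\mathbf Y(q,\dot q,\dot q_r,\ddot q_r)$ be the coefficient of $a$ in $\mathbf H\ddot q_r+\mathbf C\dot q_r+g$. Given an estimate $\hat a\in\mathcal A$, apply the control law of [3] with added damping:
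$$\tau=\hat{\mathbf H}\ddot q_r+\hat{\mathbf C}\dot q_r+\hat g-\mathbf Ks,\qquad \mathbf K=\mathbf K_D+\mu\mathbf Y\mathbf Y^T. \tag{2}$$
Here $\mu>0$, $\mathbf K_D\succeq k_0\mathbf I$ with $k_0>0$, and $\mathbf K_D,\boldsymbol\Lambda$ are constant and uniformly bounded over the team. With $\tilde a=\hat a-a$, the closed loop is
$$\mathbf H\dot s+(\mathbf C+\mathbf K)s=\mathbf Y\tilde a+d. \tag{3}$$

The letters $M$ and $c$ denote positive constants that may change from line to line. They depend only on the bounds in (A1)–(A3), the gains, $h$, and the times $L,T$ introduced below. **They never depend on $n$, on $\delta$, on the richness level, or on any other feature of the network.**

By (3) and Young's inequality,
$$\frac{d}{dt}\,\frac12s^T\mathbf Hs\le\frac{\Delta^2}{4\mu}+\frac{|d|^2}{4k_0}.$$
Since $s$ and $\tilde q$ restart at zero, $s,\tilde q,\dot{\tilde q}$ are bounded by $M$. So are the next $\zeta$ and its derivatives. Hence solutions exist for all time, and $x,\mathbf Y,\mathbf K,\mathbf C$ are bounded by $M$.

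### B. Physically Consistent Estimates

All robots use the same adaptation gain, which a linear change of parameter coordinates turns into the identity. Let $\Pi$ be the Euclidean projection onto $\mathcal A$. A robot stores $z\in\mathbb R^p$ and uses the estimate $\hat a=\Pi z$. Define
$$\phi(z)=\max_{a'\in\mathcal A}\left(z^Ta'-\tfrac12|a'|^2\right),\qquad F(z)=\phi(z)-z^Ta+\tfrac12|a|^2 .$$
The robots know $\phi$ but not $F$. Both functions are convex, with $\nabla\phi=\Pi z$ and $\nabla F=\tilde a$. On $\mathcal A$, $F(z)=\frac12|z-a|^2$.

The function maximized in $\phi(z)$ is strongly concave, with maximizer $\Pi z$. Evaluating it at $\Pi z'$ gives
$$\phi(z)\ge\phi(z')+(\Pi z')^T(z-z')+\tfrac12|\Pi z-\Pi z'|^2. \tag{4}$$
We will also use
$$\min\{2F(z),r^2\}\le|\tilde a|^2\le2F(z). \tag{5}$$
The upper bound is (4) with $z'=a$. For the lower bound, either $z\in\mathcal A$ and $|\tilde a|^2=2F$, or $\Pi z$ is a boundary point and $|\tilde a|\ge r$.

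## III. Design and Analysis of Energy-Certified Update Laws

### A. Setup

Each robot keeps a *record* $(z,E)\in\mathbb R^p\times\mathbb R$ and repeats three steps.

**Adapt.** During an episode,
$$\dot z=-\mathbf Y^Ts,\qquad\dot E=s^T\mathbf Ks. \tag{6}$$

**Close.** Let $s^-$ be the value of $s$ at the end of the episode. Write $\frac12(s^-)^T\mathbf H(q;a')s^-=\kappa_0+\kappa^Ta'$, where $\kappa_0$ and $\kappa$ are known. Replace the record by
$$z'=z-\kappa,\qquad E'=E+\kappa_0+\phi(z)-\phi(z'). \tag{7}$$
This step accounts for the unknown kinetic energy that is removed when $s$ is reset.

**Merge.** Let $(z_j,E_j)$ range over the robot's own closed record and the received records that are due at this tick. Set
$$E^+=\max_{\theta_j\ge0,\ \sum\theta_j=1}\Big[\sum_j\theta_j\big(E_j+\phi(z_j)\big)-\phi\Big(\sum_j\theta_jz_j\Big)\Big],\qquad z^+=\sum_j\theta_jz_j, \tag{8}$$
where $\theta$ is any maximizer of this concave program. The robot broadcasts $(z^+,E^+)$ and starts its next episode from it.

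A received record is due at the second tick after its arrival, so it is merged at least $h$ after it was sent. The network may deliver a broadcast to any set of nodes with any delays. It may lose, duplicate or reorder records, but it does not alter them. A cloud server is a node without an arm, which only merges and broadcasts.

The team has a *common start* if every record at a first tick equals $(\hat a_0,0)$ for one $\hat a_0\in\mathcal A$. We then write $F_0=\frac12|\hat a_0-a|^2$.

### B. Analysis

A robot's Lyapunov function is
$$V=F(z)+\tfrac12s^T\mathbf Hs .$$
After the closing step $s$ is zero, so $V=F(z')$.

**Lemma 1 (Episodes).** *Over an episode, including its closing step, $E$ is nondecreasing. Let $G$ be its total increase.*

*(a) If $d=0$, then $V+E$ is constant.*

*(b) $V+E/2$ never exceeds its initial value by more than $b=h\delta^2/(2k_0)$.*

*(c) $G\ge\int s^T\mathbf K_Ds$, and*
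$$\sup|\hat a-\hat a(t_k)|^2+\int\big(|s|^2+|\tilde q|^2+|\dot{\tilde q}|^2\big)+|s^-|^2+|x(t_k+h)|^2\le MG.$$

*Proof.* Equations (3) and (6) give $\dot V=-s^T\mathbf Ks+s^Td$. Hence
$$\dot V+\dot E=s^Td,\qquad \dot V+\tfrac12\dot E\le\frac{|d|^2}{2k_0}.$$
At the closing step, the definition of $F$ gives
$$F(z')+E'=F(z)+\kappa_0+\kappa^Ta+E=V+E .$$
By (4) and (A1),
$$E'-E\ge\kappa_0+\kappa^T\Pi z'+\tfrac12|\Pi z-\Pi z'|^2\ge\tfrac{m_0}2|s^-|^2+\tfrac12|\Pi z-\Pi z'|^2. \tag{9}$$
So closing preserves $V+E$ and does not decrease $E$. This proves (a), (b) and the first part of (c).

Before closing, $\hat a$ moves by at most $\int|\mathbf Y^Ts|\le M\sqrt G$, and (9) bounds its final jump and $s^-$. The equation $\dot{\tilde q}=s-\boldsymbol\Lambda\tilde q$ with $\tilde q(t_k)=0$ gives $\sup|\tilde q|^2\le M\int|s|^2$. The remaining bounds follow. ∎

**Lemma 2 (Merges).** *For arbitrary input records, (8) satisfies:*

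*(a) $F(z^+)+E^+=\sum_j\theta_j\big(F(z_j)+E_j\big)$.*

*(b) $F(z^+)+E^+/2\le\max_j\big(F(z_j)+E_j/2\big)$.*

*(c) $E^+\ge E_j+\frac12|\Pi z^+-\Pi z_j|^2$ for every input $j$.*

*Proof.* Part (a) holds because $F-\phi$ is affine. Adding the convexity inequality $F(z^+)\le\sum\theta_jF(z_j)$ to (a) and halving gives (b). At a maximizer of (8), the derivative toward vertex $j$ of the simplex is nonpositive:
$$E_j+\phi(z_j)-E^+-\phi(z^+)-(\Pi z^+)^T(z_j-z^+)\le0 .$$
Combining this with (4) gives (c). ∎

If all inputs have the same value of $F+E$, the identity behind (a) shows that (8) minimizes the unknown function $F$ over their convex hull. Part (c) contains no weight $\theta_j$. This is why the number of robots drops out of every bound.

For a tick $\sigma$, let $t_\sigma$ be its time and let $E_\sigma,F_\sigma,\hat a_\sigma$ be the values after merging. A *step* leads from $\sigma$ either to the same node's next tick or to a tick that merges the record broadcast at $\sigma$. A *chain* is a sequence of steps.

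Every step lasts at least $h$ and consists of one merge, possibly preceded by one episode. By Lemmas 1(c) and 2(c), $E$ is nondecreasing along a chain, and a step that raises $E$ by $u$ moves the estimate by at most $M\sqrt u$. For a chain of $N$ steps from $\sigma$ to $\sigma'$, summation and the Cauchy–Schwarz inequality give
$$\sum_{\text{episodes on the chain}}G\le E_{\sigma'}-E_\sigma,\qquad|\hat a-\hat a_\sigma|^2\le MN\,(E_{\sigma'}-E_\sigma). \tag{10}$$
The second bound applies to every estimate held along the chain, including during its episodes.

**Theorem 1 (Harmless Sharing on Arbitrary Networks).** *Consider (1), (2), (6)–(8) with a common start and no disturbances. For every pattern of message deliveries and every robot $i$, the function $V_i$ is nonincreasing,*
$$\int_{t_0}^\infty s_i^T\mathbf K_{D}s_i\,dt\le F_0,\qquad\int_{t_0}^\infty|x_i|^2dt\le M\big(F_0+|x_i(t_0)|^2\big),$$
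*and $x_i\to0$. No connectivity or excitation is needed.*

*Proof.* Induction over the ticks, using Lemmas 1(a) and 2(a), shows that
$$V_i+E_i=F_0 \tag{11}$$
at all times, and that $F+E=F_0$ for every record in transit. Each $E_i$ is nondecreasing, so $V_i$ is nonincreasing and the gains $G$ of robot $i$ sum to at most $F_0$.

Lemma 1(c) now gives both integrals, since $\zeta$ and $\dot\zeta$ are bounded by $M|x(t_k)|$. It also gives $x(t_k)\to0$ and $\int_{t_k}^{t_k+h}|s|^2\to0$. By (3), $\dot s$ is bounded within episodes. Hence $s\to0$, and then $x\to0$. ∎

The first integral bound is the classical one for an isolated robot that starts with zero error. A connected team satisfies a stronger bound.

**Definition 1 (Latency).** A set $S$ of nodes has *latency* $L\ge h$ if, for every tick $\sigma$ of a member and every $i\in S$, some chain leads from $\sigma$ to a tick of $i$ no later than $t_\sigma+L$. Chains may pass through nodes outside $S$.

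For example, let all robots talk to one server. Suppose each link delivers at least one of any $m$ consecutive broadcasts within time $D$. Then one may take $L=2(D+(m+1)h)$, for every $n$.

**Theorem 2 (A Single Tracking Budget for the Team).** *In the setting of Theorem 1, let $S$ have latency $L$. Let $J_{ik}=\int s_i^T\mathbf K_Ds_i$ over episode $k$ of robot $i$. Then*
$$\sum_{k\ge0}\ \max_{i\in S}J_{ik}\le\big(\lceil L/h\rceil+2\big)F_0 .$$

*Proof.* Put $m=\lceil L/h\rceil+2$. Episode $k$ of any member ends before $(k+2)h$, and episode $k+m$ of any member starts no earlier than $(k+2)h+L$. So the maximizing episodes whose indices lie in one residue class modulo $m$ lie on a single chain. By (10) and (11), each class contributes at most $F_0$. ∎

## IV. Collective Sufficient Richness Without Dilution

Tracking errors respond to the integral of a torque error, so we measure excitation through integrals. For a function $f$ on $I=[t,t+T]$, let
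$$\|f\|_{*,t}=\min_{f_0}\Big(\int_I\Big|\int_t^uf-f_0\Big|^2du\Big)^{1/2},$$
where $f_0$ ranges over constant vectors. This is a norm, and $\|f\|_{*,t}\le T\|f\|_{L^2(I)}$. Let $\mathbf Y_{d,i}$ be the regressor of robot $i$ evaluated at $(q_d,\dot q_d,\dot q_d,\ddot q_d)$, and let it be zero for a server.

**Definition 2 (Richness Level).** A set $S$ is *$\alpha$-rich* with window $T$ if
$$\max_{i\in S}\|\mathbf Y_{d,i}v\|_{*,t}^2\ge\alpha|v|^2\qquad\text{for all }v\in\mathbb R^p,\ t\ge0 .$$

**Remark 1.** This holds for some $\alpha,T>0$ exactly when the desired regressors are collectively persistently exciting in the sense of [2], that is, when $\sum_{i\in S}\int_t^{t+T}\mathbf Y_{d,i}^T\mathbf Y_{d,i}$ is uniformly positive definite. One direction is the norm inequality above. For the other, the functions $\mathbf Y_{d,i}v$ with $|v|=1$ are uniformly bounded and Lipschitz. By the Arzelà–Ascoli theorem, a positive lower bound on their $L^2$ norm implies one on $\|\cdot\|_{*,t}$.

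The level $\alpha$ uses the best robot for each direction and window, rather than the sum or the mean over robots. Adding robots never lowers it.

### A. Analysis

The next lemma is the central estimate. If *any* member holds an estimate that would perform badly on *any* member's task, then *every* member's certificate soon exceeds that estimate's certificate by a matching amount. Put
$$\Theta=2L+T+2h .$$

**Lemma 3 (Transfer).** *Let $S$ have latency $L$. Let $\sigma,\sigma'$ be ticks of members with $t_{\sigma'}\ge t_\sigma+\Theta$, and put $t=t_\sigma+L+h$. For arbitrary initial records,*
$$\max_{i\in S}\|\mathbf Y_{d,i}\tilde a_\sigma\|_{*,t}^2\le M\big(E_{\sigma'}-E_\sigma+\delta^2\big).$$

*Proof.* Fix a robot $i\in S$. Write $I=[t,t+T]$ and $\Gamma=E_{\sigma'}-E_\sigma$.

*The chain.* Take a chain from $\sigma$ to a tick of $i$ no later than $t-h$. Follow the episodes of $i$ up to its first tick $\sigma''$ at or after $t+T$. Since $t_{\sigma''}+L\le t_\sigma+\Theta$, the chain can be continued to $\sigma'$. The part from $\sigma$ to $\sigma''$ therefore raises $E$ by at most $\Gamma$. It has at most $\Theta/h$ steps, so (10) gives
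$$|\tilde a_i(u)-\tilde a_\sigma|\le M\sqrt\Gamma\qquad(u\in I). \tag{12}$$

*The regressor.* Every episode of $i$ that overlaps $I$ in positive length lies on this chain, and so does the episode before it. Lemma 1(c), applied to the earlier episode, bounds $\zeta,\dot\zeta,\ddot\zeta$ by $M\sqrt\Gamma$ on $I$. Applied to the current episodes, it bounds $s,\tilde q,\dot{\tilde q}$ by $M\sqrt\Gamma$ in $L^2(I)$. By (A2), the regressor is Lipschitz on the range of its arguments. Hence $\|\mathbf Y-\mathbf Y_d\|_{L^2(I)}\le M\sqrt\Gamma$. With (12) and $|\tilde a_\sigma|\le\Delta$, this yields
$$\|\mathbf Y_d\tilde a_\sigma-\mathbf Y\tilde a_i\|_{L^2(I)}\le M\sqrt\Gamma. \tag{13}$$

*The torque error.* Within episodes, (3) reads $\mathbf Y\tilde a_i=\frac d{dt}(\mathbf Hs)+(\mathbf K-\mathbf C^T)s-d$. Taking $s$ right-continuous and integrating across the resets,
$$\int_t^u\mathbf Y\tilde a_i+(\mathbf Hs)(t)=(\mathbf Hs)(u)+\sum_{\text{ticks in }(t,u]}\mathbf Hs^-+\int_t^u\big((\mathbf K-\mathbf C^T)s-d\big).$$
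The sum has at most $T/h+1$ terms. By Lemma 1(c) and (A3), the right side has $L^2(I)$ norm at most $M(\sqrt\Gamma+\delta)$. Thus $\|\mathbf Y\tilde a_i\|_{*,t}\le M(\sqrt\Gamma+\delta)$, and (13) completes the proof. ∎

### B. Parameter Convergence

**Theorem 3 (Exponential Convergence Independent of Team Size).** *In the setting of Theorem 1, let $S$ have latency $L$ and be $\alpha$-rich. For any ticks $\sigma,\sigma'$ of members with $t_{\sigma'}\ge t_\sigma+\Theta$,*
$$F_{\sigma'}\le(1-c\alpha)F_\sigma. \tag{14}$$
*Consequently, for $i\in S$ and $t\ge h$,*
$$\tfrac12|\tilde a_i(t)|^2\le V_i(t)\le F_0\,(1-c\alpha)^{\lfloor(t-h)/(\Theta+h)\rfloor}.$$
*The constant $c$ does not depend on the number of robots inside or outside $S$.*

*Proof.* By (11) and Lemma 3,
$$F_\sigma-F_{\sigma'}=E_{\sigma'}-E_\sigma\ge\alpha|\tilde a_\sigma|^2/M .$$
Since $2F_\sigma\le2F_0\le\Delta^2$, (5) gives $|\tilde a_\sigma|^2\ge2(r/\Delta)^2F_\sigma$. This proves (14). For the second claim, iterate (14) along ticks of $i$ spaced between $\Theta$ and $\Theta+h$ apart, and use that $V_i$ is nonincreasing. ∎

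**Remark 2.** The two ticks in (14) may belong to different robots. So after time $\Theta$, the worst member is better than the best member was, by the factor $1-c\alpha$. Arbitrarily stale messages and one-way inputs from uninformed robots cannot spoil this. Any node reached by a chain from $S$ inherits the progress, because $F$ is nonincreasing along chains.

## V. Collective Sufficient Richness With Disturbances

Disturbances break (11), since a disturbed robot dissipates energy without learning anything. Different initial estimates break it too. One might fear that inflated certificates then take over the team. The quantity $\Phi=F+E/2$ shows that they do not.

We call the network *$L$-regular* if the set of all nodes has latency $L$ and no record is merged more than $L$ after it was sent.

### A. Analysis

By Lemmas 1(b) and 2(b), every tick other than a node's first has a predecessor, one step earlier, whose value of $\Phi$ is at least its own minus $b$.

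Start from a tick $\sigma'$ with $t_{\sigma'}\ge\Theta+h$. Follow such predecessors until first reaching a tick $\sigma$ with $t_\sigma\le t_{\sigma'}-\Theta$. This takes at most $\Theta/h+1$ steps. On an $L$-regular network each step lasts at most $L$. Therefore
$$\Theta\le t_{\sigma'}-t_\sigma\le\Theta+L,\qquad F_{\sigma'}\le F_\sigma-\tfrac12(E_{\sigma'}-E_\sigma)+b\,(\Theta/h+1). \tag{15}$$
We have no control over which node owns $\sigma$. None is needed, because Lemma 3 holds for every pair of nodes.

**Theorem 4 (Robustness Independent of Team Size).** *Consider (1), (2), (6)–(8) for an $\alpha$-rich team on an $L$-regular network. For arbitrary initial records and every robot $i$,*
$$\limsup_{t\to\infty}\big(|\tilde a_i(t)|+|x_i(t)|\big)\le M\,\frac{\delta}{\sqrt\alpha}.$$
*In particular, without disturbances the team converges even from inconsistent certificates.*

*Proof.* Combining (15), Lemma 3 and (5) gives $F_{\sigma'}\le f(F_\sigma)$, where
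$$f(\xi)=\xi-c_1\alpha\min\{2\xi,r^2\}+M_1\delta^2$$
for constants $c_1,M_1$. Since $\alpha\le M$, we may reduce $c_1$ so that $f$ is nondecreasing.

If $M_1\delta^2\ge c_1\alpha r^2$, then $\delta/\sqrt\alpha\ge c$. The claim then follows from $|\tilde a_i|\le\Delta$ and $|x_i|\le M$.

Otherwise, $f(\xi)<\xi$ for all $\xi>\xi^*=M_1\delta^2/(2c_1\alpha)$. Choose $B>\xi^*$ that bounds $F$ at the finitely many ticks before $\Theta+h$. Induction over the ticks gives $F_\sigma\le B$ for all $\sigma$. The finite number $\bar F=\limsup F_\sigma$ then satisfies $\bar F\le f(\bar F)$, so $\bar F\le\xi^*$.

In the episode after $\sigma$, Lemma 1(b) gives $V\le F_\sigma+b$. Hence $\limsup(|\tilde a_i|^2+|s_i|^2)\le M\delta^2/\alpha$. Finally, $|x_i|$ is at most $M$ times the supremum of $|s_i|$ over the current and previous episodes. ∎

**Remark 3.** With a common start, one can follow predecessors all the way back to a first tick. This gives $E_\sigma\le2F_0+\delta^2t_\sigma/k_0$ on any network. So the stand-alone bound on $\int s^T\mathbf K_Ds$ under disturbances also survives, without connectivity or richness.

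## VI. Extensions via Filtered Torques

We now show that the scaling $\delta/\sqrt\alpha$ is the best possible for identification, and that the merge rule attains it with a nearly optimal constant.

### A. Setup

Filtering (1) as in composite adaptation [21] gives each robot a linear regression
$$y_i=\mathbf W_i(t)\,a+w_i,\qquad\|\mathbf W_i(t)\|\le\beta,\qquad\frac1h\int_t^{t+h}|w_i|^2\le\delta^2. \tag{16}$$
This section uses only (16), and not (A1)–(A3). It therefore applies equally to filtered energy or to any other network of linear regressions. The richness level is now defined by
$$\max_i\frac1T\int_t^{t+T}|\mathbf W_iv|^2\ge\alpha|v|^2\qquad\text{for all }v,t, \tag{17}$$
where $\alpha>0$ and $T$ is a multiple of $h$.

Each node runs an identifier with its own record, separate from the controller's. Take $\mathcal A=\mathbb R^p$, so that $\hat a=z$, $\phi=\frac12|z|^2$ and $F=\frac12|\tilde a|^2$. Keep the merge (8), omit the closing step, and replace (6) by
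$$e=\mathbf Wz-y,\qquad\dot z=-\gamma\mathbf W^Te,\qquad\dot E=\gamma|e|^2, \tag{18}$$
with a gain $\gamma>0$. The law uses neither $\delta$ nor $\alpha$.

### B. Optimal Accuracy

Define
$$\eta=\beta\sqrt{\gamma T\Theta\,(\gamma\beta^2+2/h)},\qquad\rho=\frac{\gamma\alpha T}{(1+\eta)^2},\qquad R=\Big[1+(1+\eta)\sqrt{\tfrac{\Theta+h}T}\,\Big]\frac\delta{\sqrt\alpha}.$$

**Theorem 5 (Explicit Rate and Accuracy).** *Assume (16), (17) and an $L$-regular network, with arbitrary initial records. For each tick $\sigma'$ with $t_{\sigma'}\ge\Theta+h$ there is a tick $\sigma$, between $\Theta$ and $\Theta+L$ earlier, such that*
$$|\tilde a_{\sigma'}|^2-R^2\le(1-\rho/2)\,\big(|\tilde a_\sigma|^2-R^2\big)_+ .$$
*Thus the estimates at the ticks approach the ball of radius $R$ about $a$ exponentially. Neither $R$ nor $\rho$ depends on $n$ or $p$.*

*Proof.* Since $\mathbf W\tilde a=e+w$,
$$\dot F+\tfrac12\dot E=-\tfrac\gamma2|e|^2-\gamma e^Tw\le\tfrac\gamma2|w|^2 .$$
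So (15) holds with $b=\gamma h\delta^2/2$. Take $\sigma$ from (15). Put $\Gamma=E_{\sigma'}-E_\sigma$, $t=t_\sigma+L+h$ and $I=[t,t+T]$. Let $i$ attain the maximum in (17) for $v=\tilde a_\sigma$, and form the chain from the proof of Lemma 3.

Up to $\sigma''$, this chain lasts at most $\Theta$ and has at most $\Theta/h$ merges. Suppose its episodes raise $E$ by $\Gamma_1$ and its merges by $\Gamma_2$, so that $\Gamma_1+\Gamma_2\le\Gamma$. By (18), Lemma 2(c) and the Cauchy–Schwarz inequality, on $I$ we have
$$|\tilde a_i-\tilde a_\sigma|\le\beta\sqrt{\gamma\Theta\Gamma_1}+\sqrt{2\Theta\Gamma_2/h}\le\sqrt{\Theta(\gamma\beta^2+2/h)\,\Gamma}.$$
Taking $L^2(I)$ norms in $\mathbf W_i\tilde a_\sigma=w_i+e_i+\mathbf W_i(\tilde a_\sigma-\tilde a_i)$ now gives
$$\sqrt{\alpha T}\,|\tilde a_\sigma|\le\delta\sqrt T+(1+\eta)\sqrt{\Gamma/\gamma}.$$
Solve for $\Gamma$ and substitute into (15). The result is $|\tilde a_{\sigma'}|^2\le f(|\tilde a_\sigma|^2)$, where
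$$f(\xi)=\xi-\frac{\gamma T}{(1+\eta)^2}\big(\sqrt{\alpha\xi}-\delta\big)_+^2+\gamma(\Theta+h)\delta^2 .$$
Here $f(R^2)=R^2$ and $f'(\xi)=1-\rho\,(1-\delta/\sqrt{\alpha\xi})_+$ for $\xi>0$.

Since $\gamma\alpha T\le\gamma\beta^2T\le\eta$, we have $\rho<1$, so $f$ is increasing. Since $\sqrt\alpha R\ge2\delta$, we have $f'\le1-\rho/2$ for $\xi>R^2$. The claim follows. ∎

**Theorem 6 (Optimality Within a Factor $2+\varepsilon$).** *Let the regressors in (16) be any given $h$-periodic functions, and suppose that*
$$\alpha=\min_{|v|=1}\ \max_i\ \frac1h\int_0^h|\mathbf W_iv|^2>0 .$$

*(a) Every estimator has $\limsup|\hat a-a|\ge\delta/\sqrt\alpha$ for some load and some noise satisfying (16). This holds even if it knows $\delta$, receives all data instantly and has unlimited memory.*

*(b) For every $\varepsilon>0$ there is $\gamma_0>0$, depending only on $\varepsilon,\beta,L,h$, with the following property. If $\gamma\le\gamma_0$, then on every $L$-regular network the law (8), (18) achieves*
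$$\limsup_{t_\sigma\to\infty}|\tilde a_\sigma|\le(2+\varepsilon)\,\delta/\sqrt\alpha$$
*for every load, noise level and initialization.*

*Proof.* (a) This is the standard two-point argument. Let $v$ attain the minimum and fix any $a_c$. Take
$$a^\pm=a_c\pm\frac{\delta}{\sqrt\alpha}v,\qquad w_i^\pm=\mp\frac\delta{\sqrt\alpha}\mathbf W_iv .$$
Both noises satisfy (16) by periodicity, and both cases produce the data $y_i=\mathbf W_ia_c$. At every time, the estimate is at least $\delta/\sqrt\alpha$ from one of $a^\pm$. For one of the two loads, this happens at arbitrarily large times.

(b) By periodicity, (17) holds with this $\alpha$ for every multiple $T$ of $h$. Choose $T$ so large that $(\Theta+h)/T=1+(2L+3h)/T$ is close to 1. Then choose $\gamma_0$ so that $\eta$ is close to 0, and apply Theorem 5. ∎

## VII. Comparison With Averaging

This section proves the three statements about averaging made in the introduction.

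**Tracking cost.** Consider the all-to-all law of [2], with a scalar load and with unit mass and gains, linearized about a set point. Robot 1 has regressor 1 and the others have regressor 0. All start with parameter error $\tilde a_0$ and $s=0$. Writing $u$ for the idle robots' common parameter error,
$$\dot s_1=-s_1+\tilde a_1,\qquad\dot{\tilde a}_1=-s_1+\tfrac{n-1}n(u-\tilde a_1),\qquad\dot u=\tfrac1n(\tilde a_1-u).$$
The Laplace transform of $s_1$ is $\tilde a_0(\lambda+1)/(\lambda^3+2\lambda^2+2\lambda+1/n)$. The denominator is Hurwitz, and the standard third-order formula for the squared integral gives
$$\int_0^\infty s_1^2\,dt=\frac{n(2n+1)}{4n-1}\,F_0\ge\frac n2F_0 .$$
This happens with perfect communication. Theorem 1 bounds the corresponding cost by $F_0$ on every network.

**Speed.** The slowdown is not caused by a poor choice of weights or of the local law.

**Proposition 1 (Preassigned Weights Need Time of Order $n$).** *Keep the ticks and the waiting rule of Section III, and fix any pattern of deliveries. Suppose that estimates start at $\hat a_0$, stay in $\mathcal A$, and are merged by convex combinations whose weights are fixed in advance, possibly varying with time. Let one robot work and update its estimate by any rule, while all other nodes change their estimates only at merges. Then for every tick $\sigma$ there is a choice of the working robot such that*
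$$|\hat a_\sigma-\hat a_0|\le\Delta\,\frac{1+t_\sigma/h}{n}.$$

*Proof.* Read the weights as the transition probabilities of a random chain that runs backward from $\sigma$ to a first tick. This chain visits at most $1+t_\sigma/h$ robots. So some robot is visited with probability at most $(1+t_\sigma/h)/n$. Make it the worker, and stop the chain when it first meets the worker. Then $\hat a_\sigma$ is the expected estimate at the stopping tick. That estimate equals $\hat a_0$ unless the worker was met. ∎

With one rich worker and a server, Theorem 3 instead halves every robot's error in a time independent of $n$.

**Accuracy.** In (16), take $p=1$, $\mathbf W_1=1$, $\mathbf W_i=(n-1)^{-1/2}$ for $i\ge2$, and $w_i=\delta$ for all $i$. Then $\alpha=1$. Least squares on the pooled data, which is also the limit of the centralized gradient law, has error
$$\delta\,\frac{\sum_i\mathbf W_i}{\sum_i\mathbf W_i^2}=\frac{1+\sqrt{n-1}}2\,\delta .$$
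By Theorem 6, the certified identifier has asymptotic error at most $(2+\varepsilon)\delta$ on the same data.

## VIII. Conclusion

One extra scalar lets cooperating adaptive controllers replace averaging by the best available mixture of their estimates. With a common start and no disturbances, sharing then preserves each robot's own guarantees on every network. Under bounded latency and collective richness, the convergence rate does not degrade with the size of the team. When message age is also bounded, neither does the accuracy, and for periodic regressors the low-gain identifier is within a factor $2+\varepsilon$ of any centralized estimator.

The results have limits. They assume honest nodes, known arm dynamics and exact state measurements, and their constants grow with the latency. They concern worst-case bounded disturbances. For independent zero-mean noise, averaging can reduce variance, and we claim no such gain. Combining the two benefits, and allowing robot-specific unknown parameters, remain open.

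## References

[1] B. Kehoe, S. Patil, P. Abbeel, K. Goldberg, "A survey of research on cloud robotics and automation," *IEEE Trans. Autom. Sci. Eng.*, 2015.

[2] P. M. Wensing, J.-J. Slotine, "Cooperative adaptive control for cloud-based robotics," *ICRA*, 2018; arXiv:1709.07112.

[3] J.-J. Slotine, W. Li, "On the adaptive control of robot manipulators," *Int. J. Robotics Research*, 1987.

[4] W. Chen, C. Wen, S. Hua, C. Sun, "Distributed cooperative adaptive identification and control for a group of continuous-time systems with a cooperative PE condition via consensus," *IEEE Trans. Autom. Control*, 2014.

[5] I. Papusha, E. Lavretsky, R. M. Murray, "Collaborative system identification via parameter consensus," *American Control Conf.*, 2014.

[6] M. U. Javed, J. I. Poveda, X. Chen, "Excitation conditions for uniform exponential stability of the cooperative gradient algorithm over weakly connected digraphs," *IEEE Control Systems Letters*, 2022.

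[7] J. Wang, T. Li, X. Zhang, "Decentralized cooperative online estimation with random observation matrices, communication graphs and time delays," arXiv:1908.08245.

[8] N. Lorenz-Meyer, J. G. Rueda-Escobedo, J. A. Moreno, J. Schiffer, "A robust consensus + innovations-based distributed parameter estimator," arXiv:2401.14158.

[9] X. Dai, Z. Yang, W. Ren, S. Hirche, "Asynchronous cooperative online learning for multi-robot control under computational delays," arXiv:2608.29562.

[10] F. Farina, A. Garulli, A. Giannitrapani, "Distributed interpolatory algorithms for set membership estimation," arXiv:1804.01359.

[11] M. Milanese, A. Vicino, "Optimal estimation theory for dynamic systems with set membership uncertainty: an overview," *Automatica*, 1991.

[12] G. Pierra, "Decomposition through formalization in a product space," *Math. Programming*, 1984.

[13] W. B. Gearhart, M. Koshy, "Acceleration schemes for the method of alternating projections," *J. Comput. Appl. Math.*, 1989.

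[14] J. Rieger, "Generalized Gearhart–Koshy acceleration for the Kaczmarz method," *Math. Comp.*, 2023.

[15] D. Jhunjhunwala, S. Wang, G. Joshi, "FedExP: speeding up federated averaging via extrapolation," *ICLR*, 2023.

[16] D. Drusvyatskiy, M. Fazel, S. Roy, "An optimal first order method based on optimal quadratic averaging," *SIAM J. Optim.*, 2018.

[17] Y. Nesterov, "Primal-dual subgradient methods for convex problems," *Math. Programming*, 2009.

[18] T. Lee, J. Kwon, F. C. Park, "A natural adaptive control law for robot manipulators," *IROS*, 2018.

[19] M. Krstić, I. Kanellakopoulos, P. Kokotović, *Nonlinear and Adaptive Control Design*, Wiley, 1995.

[20] P. M. Wensing, S. Kim, J.-J. Slotine, "Linear matrix inequalities for physically consistent inertial parameter identification: a statistical perspective on the mass distribution," *IEEE Robotics and Automation Letters*, 2018.

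[21] J.-J. Slotine, W. Li, "Composite adaptive control of robot manipulators," *Automatica*, 1989.
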